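\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Rates for Realizability-Only Offline Reinforcement Learning\\ via Variance-Aware Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline reinforcement learning (RL) when the data cover one optimal policy and two finite classes $W,V$ contain its density ratio and the optimal value function. No completeness is assumed. For this setting, Ozdaglar, Pattathil, Zhang and Zhang, and also Chen and Jiang, proved error bounds of order $1/(\Delta\sqrt n)$, where $n$ is the sample size and $\Delta$ is the action gap. We show that when optimal actions are unique, the minimax error is of order
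\[
\frac{B_W\log(|W||V|)}{(1-\gamma)^3\,\Delta^2\,n},
\]
where $B_W$ bounds the density ratios and $\gamma$ is the discount factor. The upper and lower bounds match up to universal constants. Our estimator does not need the behavior policy, and it adapts to $\Delta$ at the cost of adding $\log\log n$ to the logarithm. It also handles near-ties: under a margin condition with exponent $\beta$, the minimax rate is $n^{-\beta/(\beta+2)}$. With unrestricted ties, no learner is uniformly consistent, which answers an open question of Ozdaglar et al.\ in the negative. Finally, under the unchanged hypotheses of their two main theorems, we improve both bounds by a factor $\sqrt{B_W}$. The main tool is an error bound for the linear-programming (LP) formulation whose residual controls its own variance.
\end{abstract}

\section{Introduction}

Offline RL seeks a good policy from logged transitions. When the state space is large, guarantees depend on what the data cover and on what the function classes can represent. The mildest standard requirements are \emph{single-policy concentrability} (SPC), meaning that the data cover one optimal policy, and \emph{realizability}, meaning that the classes contain the optimal solution. The LP formulation of a Markov decision process (MDP) suits both, since its solution consists of just two objects: the optimal value function $v^*$ and the density ratio $w^*$ of an optimal policy.

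Ozdaglar et al.\ \cite{OPZZ} proved two main theorems in this framework. Write $H=1/(1-\gamma)$, normalize returns to $[0,1]$, and omit logarithms. Their Theorem~1 gives error $B_WH/\sqrt n$ under SPC and a completeness condition. Their Theorem~5 assumes only realizability of the classes and gives error
\begin{equation}\label{eq:old}
B_W\,C_{\max}\,H^3/(\Delta\sqrt n).
\end{equation}
It requires a known behavior policy, an LP started from the data distribution, and a strengthened form of SPC with an additional coverage constant $C_{\max}$. They asked whether standard SPC and realizability suffice for the rate $1/\sqrt n$, and what the gap-dependent lower bound is. We answer both questions.

\paragraph{Contributions.}
First, under standard SPC and realizability, we construct an estimator with error
\begin{equation}\label{eq:new}
\tilde O\Big(\inf_{0<\Delta\le\sqrt H}\Big\{H\,m(\Delta)+\frac{B_WH^3}{n\Delta^2}\Big\}\Big),
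\end{equation}
where $m(\Delta)$ is the mass of actions within $\Delta$ of a tie (Theorem~\ref{thm:main}). If optimal actions are unique and $\Delta$ is the gap, then $m(\Delta)=0$ and \eqref{eq:new} is at most the \emph{square} of \eqref{eq:old}. None of the three extra requirements above is then needed. To our knowledge, no rate faster than $1/\sqrt n$ was known under these assumptions.

Second, we prove that both terms in \eqref{eq:new} are necessary, including their dependence on $B_W$, $H$ and the class size (Theorem~\ref{thm:lower}). In particular, SPC and realizability alone give no rate at all.

Third, we return to the exact hypotheses of \cite{OPZZ}, which permit ties in exchange for stronger coverage. There the order $1/(\Delta\sqrt n)$ cannot be improved (Theorem~\ref{thm:ties}), but $B_W$ can be replaced by $\sqrt{B_W}$ in both of their main theorems (Theorem~\ref{thm:ext}).

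\paragraph{Key technique: a variance-aware error bound.}
The residuals used in \cite{OPZZ} fluctuate at scale $1/\sqrt n$ even near the optimum. We instead compare two primal-dual pairs at a time. To their duality gap we add a disagreement penalty, one Bellman constraint and one flow constraint. The multipliers of these constraints are explicit functions of the two pairs, so no discriminator class is required. When a candidate is compared with the true pair, the mean of the resulting statistic bounds both its own variance and the candidate's disagreement with the optimal policy (Lemma~\ref{lem:eb}).

\subsection{Related Work}

\paragraph{Assumptions beyond realizability.}
Under partial coverage, the rate $1/\sqrt n$ is known with completeness-type conditions \cite{Xie,Rash,OPZZ}, or when the value functions of all candidate policies are realizable \cite{Zhu,Ko}. Faster rates under gap or margin conditions are known for tabular MDPs \cite{WCD}, and when $Q^*$ can be estimated pointwise \cite{HKU}.

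\paragraph{Realizability-only guarantees.}
Zhan et al.\ \cite{Zhan} obtain the rate $n^{-1/6}$ when the solution of a regularized LP is realizable and covered. Chen and Jiang \cite{CJ} obtain $1/(\Delta\sqrt n)$ in finite-horizon MDPs with unique optimal actions, a known gap, and realizable $Q^*$ and $w^*$. Liu, Snyder and Wei \cite{LSW} obtain a similar guarantee without knowing the gap. A class containing $Q^*$ yields a class containing $v^*$ by maximizing over actions, so our representation assumption is weaker than theirs. Uehara et al.\ \cite{UKLS} allow a soft margin. They realize a different dual function, and their margin condition differs from ours.

\paragraph{Lower bounds.}
Foster et al.\ \cite{Foster} hide a random set in a large state space to show that value realizability is insufficient. The closest lower bound to ours is that of \cite{LSW}, which has order $1/(n\Delta^2)$ under $Q^*$-realizability and Bellman completeness. We borrow its idea that a slightly suboptimal action can lead to a decision on which the data are silent. In that construction $w^*$ depends on the hidden set, so it does not apply when a small class contains $w^*$. In ours, neither $w^*$ nor $v^*$ depends on the hidden set. The counterexample with ties in \cite{CJ} concerns one particular algorithm.

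\paragraph{Tools.}
Selection by pairwise tests goes back to Le Cam and Birg\'e; see \cite{BBS}. Our proof also adapts the Dirichlet-form identity for temporal differences \cite{Oll}, the total-variance argument \cite{AMK}, the reduction to imitation \cite{RB,CJ}, and concentration by betting \cite{WR}. For evaluating a \emph{fixed} policy, van der Laan and Kallus \cite{vdLK} avoid completeness by using the contraction of relative entropy under the flow operator. Our flow multiplier uses a related property of the triangular discrimination.

\subsection{Notation}
We write $\ep=1-\gamma=1/H$. The symbols $\EE$ and $\EE_{\Dc}$ denote the mean of one sample and the average over the dataset, and $\|Y\|=(\EE Y^2)^{1/2}$. The relation $\lesssim$ hides universal constants only. We set $0/0=0$.

\section{Background}

\subsection{Model and Setup}

\paragraph{Discounted MDP.}
The MDP has finite state and action spaces $S,A$, kernel $P$, reward $r:S\times A\to[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. A policy $\pi$ has occupancy measure $\theta_\pi(s,a)=\ep\sum_{j\ge0}\gamma^j\PP_\pi(s_j=s,a_j=a)$, with state marginal $\theta_\pi(s)$. Its return is $J(\pi)=r^\top\theta_\pi$, and $J^*=\max_\pi J(\pi)$. Let $v^*$ and $Q^*$ be the optimal value functions, which take values in $[0,H]$. Put $\Delta_Q(s,a)=v^*(s)-Q^*(s,a)$, and let $\Delta_Q$ be the smallest positive value of this function. We use the standard identity
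\begin{equation}\label{eq:pdl}
J^*-J(\pi)=\sum_{s,a}\theta_\pi(s,a)\Delta_Q(s,a).
\end{equation}

\paragraph{Offline data.}
The dataset $\Dc$ consists of $n$ i.i.d.\ samples $(s^0,s,a,r,s')$ with $s^0\sim\rho$, $(s,a)\sim\mu$, $r=r(s,a)$ and $s'\sim P(\cdot\mid s,a)$. We allow $s^0$ to depend on the other entries of its sample. This covers both settings of \cite{OPZZ}: if $\rho$ is known, the learner draws $s^0$ itself, and if $\rho$ is the state marginal of $\mu$, it takes $s^0=s$. The behavior policy is $\pi_\mu(a\mid s)=\mu(s,a)/\mu(s)$.

In formulas involving a sample, functions on $S\times A$ are evaluated at $(s,a)$. For a function $x$ on $S$, we abbreviate $x(s),x(s'),x(s^0)$ to $x,x',x^0$.

\subsection{LP Optimality Conditions}
For $x:S\to\mathbb R$, $f:S\to[0,1]$ and $w:S\times A\to\mathbb R_+$, define
\[
\partial x=x-\gamma x',\qquad R_w(x)=w\,\partial x-\ep x^0,\qquad T_f=\partial f-\ep r .
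\]
Here $R_w(x)$ is the flow residual of $w$ tested against $x$, and $T_f\in[-1,1]$ is the Bellman residual of the normalized value function $f$. Let $f^*=\ep v^*$ and $G(s,a)=\ep\Delta_Q(s,a)$. If $w^*\mu$ is the occupancy measure of an optimal policy, then
\begin{equation}\label{eq:kkt}
\EE R_{w^*}(x)=0\ \text{ for all }x,\qquad \EE[T_{f^*}\mid s,a]=G\ge0,\qquad w^*G=0\ \text{ a.s.}
\end{equation}
These are the two feasibility conditions and complementary slackness for the LP \cite{Put}.

\section{An $O(1/n)$ Rate with Realizability Only}\label{sec:main}

\subsection{Assumptions}

\begin{Assumption}[SPC and realizability of $W$]\label{as:W}
The class $W$ is a finite set of functions $S\times A\to[0,B_W]$. For some optimal policy $\pi^*$, the ratio $w^*=\theta_{\pi^*}/\mu$ is finite and belongs to $W$.
\end{Assumption}

\begin{Assumption}[Realizability of $V$]\label{as:V}
The class $V\subset[0,H]^S$ is finite and contains $v^*$.
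\end{Assumption}

Since $\EE w^*=1$, we have $B_W\ge1$. The range condition on $V$ can be enforced by clipping. We write $F=\ep V$.

Let $S_w=\{s: w(s,a)>0\text{ for some }a\}$. Before seeing the data, we attach to each $w\in W$ a policy $\pi_w$ such that
\begin{equation}\label{eq:supp}
s\in S_w\ \text{ and }\ \pi_w(a\mid s)>0\quad\Longrightarrow\quad w(s,a)>0 .
\end{equation}
Any such rule is allowed. The \emph{greedy rule} plays a maximizer of $w(s,\cdot)$ and does not use $\pi_\mu$. If $\pi_\mu$ is known, one may use the \emph{normalization rule} of \cite{OPZZ}: set $w$ to zero wherever $\pi_\mu$ vanishes, take $\pi_w\propto w\pi_\mu$ on $S_w$, and play uniformly elsewhere. Define the disagreement function
\[
k_w(s,a)=\one\{s\in S_w\}\,\big(1-\pi_w(a\mid s)\big).
\]

\begin{Definition}[Near-tie mass]
For $\Delta>0$, let $m(\Delta)=\max_{w\in W}\EE\big[w\,k_{w^*}\one\{\Delta_Q(s,a)<\Delta\}\big]$.
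\end{Definition}

If $\pi^*$ is deterministic, then \eqref{eq:supp} forces $\pi_{w^*}=\pi^*$ on $S_{w^*}$, and hence
\begin{equation}\label{eq:m}
m(\Delta)\le B_W\,\mu\big\{(s,a):\ \theta_{\pi^*}(s)>0,\ a\ne\pi^*(s),\ \Delta_Q(s,a)<\Delta\big\}.
\end{equation}
Thus a tie costs nothing if $\pi^*$ does not visit its state, or if the data do not cover the competing action.

\subsection{A Reformulated Program \& Main Result}

We first impose a support version of the flow constraint. Say that a sample \emph{leaks} from $w$ if $s^0\notin S_w$, or if $w(s,a)>0$ and $s'\notin S_w$. Let $W_{\Dc}$ be the set of $w\in W$ from which no sample of $\Dc$ leaks.

Next, take a \emph{candidate} $h=(w,f)$ and a \emph{challenger} $\tilde h=(\tilde w,\tilde f)$ in $W\times F$. Let $a_w(s)$ be a fixed most likely action of $\pi_w(\cdot\mid s)$. Define three functions on $S$:
\[
x=f-\tilde f,\qquad u=2-(1-\tilde f)^2,\qquad
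t(s)=\begin{cases}\dfrac{w-\tilde w}{w+\tilde w}\big(s,a_w(s)\big),&s\in S_w,\\[2mm] -1,&s\notin S_w.\end{cases}
\]
Note that $|x|\le1$, $1\le u\le2$ and $|t|\le1$. For one sample, set
\begin{align*}
X_1&=\ep x^0+wT_{\tilde f}-\tilde wT_f &&\text{(duality gap)},\\
X_2&=\tilde w\,x\,T_f&&\text{(Bellman constraint on $f$)},\\
X_3&=(w+\tilde w)\,k_w&&\text{(disagreement penalty)},\\
X_4&=R_w\big(u\,(2t-t^2)\big)&&\text{(flow constraint on $w$)}.
\end{align*}
For a scale $\alpha\in(0,\sqrt\ep]$, put
\[
X_\alpha(h,\tilde h)=X_1+\frac\alpha2\Big(X_2+X_3+\frac{X_4}{17}\Big),\qquad \eta_\alpha=\frac{\alpha}{2200\,B_W}.
\]
The four terms are bounded in absolute value by $3B_W$, $B_W$, $2B_W$ and $18B_W$. Hence $|X_\alpha|\le6B_W$ and $|\eta_\alpha X_\alpha|\le1/2$.

Let $\Lambda=\{2^{-j}\sqrt\ep:\ j=0,\dots,\lceil\log_2n\rceil\}$ and $L=\log(3|W||V||\Lambda|/\delta)$. The estimator solves
\begin{equation}\label{eq:alg}
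\min_{h\in W_{\Dc}\times F,\ \alpha\in\Lambda}U(h,\alpha),\qquad
U(h,\alpha)=\frac1{\alpha\eta_\alpha}\Big(\frac Ln+\max_{\tilde h\in W\times F}\EE_{\Dc}\log\big(1+\eta_\alpha X_\alpha(h,\tilde h)\big)\Big).
\end{equation}
It returns $\pi_{\Dc}=\pi_w$ for a minimizing $w$. Let $U_{\Dc}$ denote the optimal value.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:W} and~\ref{as:V}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
J^*-J(\pi_{\Dc})\ \lesssim\ \inf_{0<\Delta\le\sqrt H}\Big\{H\,m(\Delta)+\frac{B_WH^3L}{n\Delta^2}\Big\}.
\end{equation}
On the same event, the computable bound $J^*-J(\pi_{\Dc})\le68HU_{\Dc}+B_WHL/n$ holds. If one instead takes $\Lambda=\{\ep\Delta\}$ for a given $\Delta\le\sqrt H$, the bound in \eqref{eq:main} holds at that $\Delta$ with $L=\log(3|W||V|/\delta)$.
\end{Theorem}

\begin{Corollary}\label{cor:rates}
On the event of Theorem~\ref{thm:main}, the following hold.
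\begin{enumerate}
\item[(a)] If $|A|\ge2$ and every state has a unique optimal action, then
\[
J^*-J(\pi_{\Dc})\lesssim \frac{B_WL}{(1-\gamma)^3\Delta_Q^2\,n}.
\]
\item[(b)] Suppose that, for some $\beta>0$ and $\Delta_0\in(0,1]$, the margin condition $Hm(\Delta)\le(\Delta/\Delta_0)^\beta$ holds for all $\Delta\in(0,\Delta_0]$. Then
\[
J^*-J(\pi_{\Dc})\lesssim\Big(\frac{B_WH^3L}{n\Delta_0^2}\Big)^{\beta/(\beta+2)}.
\]
\end{enumerate}
\end{Corollary}

\begin{Remark}
With the greedy rule, the estimator uses none of $\pi_\mu$, $\Delta_Q$, $\beta$ and $\Delta_0$. It can be computed with $O(n|\Lambda||W|^2|V|^2)$ evaluations of $X_\alpha$. Unlike the programs in \cite{OPZZ}, it is not convex for convex classes, so our improvement is statistical.
\end{Remark}

\subsection{Proof Idea: A Variance-Aware Error Bound}
Let $h^*=(w^*,f^*)$. Theorem~\ref{thm:main} rests on three lemmas, which hold under its assumptions and are proved in Appendix~\ref{app:main}. The first reduces suboptimality to disagreement and leakage.

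\begin{Lemma}\label{lem:couple}
For every $w\in W$,
\[
J^*-J(\pi_w)\le H\,\EE[w^*k_w]+B_WH\,\PP(\text{a sample leaks from }w).
\]
\end{Lemma}

The second says that the true pair withstands every challenger, up to the near-tie mass.

\begin{Lemma}\label{lem:true}
For all $\tilde h\in W\times F$ and $\alpha\in(0,\sqrt\ep]$, we have $\EE X_\alpha(h^*,\tilde h)\le\alpha\,m(H\alpha)$.
\end{Lemma}

The third is the error bound. It involves no gap, and it does not require the candidate to be even approximately feasible for the LP.

\begin{Lemma}\label{lem:eb}
For every $h=(w,f)\in W\times F$ there is a number $\Gamma(h)\ge\EE[w^*k_w]$ such that, for all $\alpha\in(0,\sqrt\ep]$,
\[
\EE X_\alpha(h,h^*)\ge\frac{\alpha}{34}\,\Gamma(h),\qquad \EE X_\alpha(h,h^*)^2\le16\,B_W\,\Gamma(h).
\]
\end{Lemma}

The variance of $X_1$ has two sources, $f-f^*$ and $w-w^*$. The mean of $X_2$ controls the first. The mean of $X_4$ controls the second, apart from a loss at pairs where the policies disagree, which $X_3$ absorbs. The concave weight $u$ makes the mean of $X_4$ scale with the one-step variation of $f^*$; this is what gives the sharp power of $H$.

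\section{Matching Lower Bounds}\label{sec:lower}

In this section the learner may be randomized, and it knows $S,A,\gamma,r,\rho,\mu,W$ and $V$. Only the kernel is unknown.

\begin{Theorem}\label{thm:lower}
Let $\gamma\in[1/2,1)$, $B_W\ge2$ and $\Delta\in[0,1/8]$, and let $d,n\ge1$ be integers. Let $q\in(0,1]$ satisfy $512\,nq\Delta^2\le dB_WH^3$. There is a family of two-action MDPs, differing only in their kernels, together with a common $\mu$ and common classes with $|W|=2^{d+1}$ and $|V|=1$, such that:
\begin{enumerate}
\item[(i)] Every member satisfies Assumptions~\ref{as:W} and~\ref{as:V} with a deterministic $\pi^*$. For $a\neq\pi^*(s)$, either $\Delta_Q(s,a)=\Delta$ or $\Delta_Q(s,a)\ge1/2$. Moreover, $Hm(\Delta')=q\,\one\{\Delta'>\Delta\}$ for $0<\Delta'\le1/2$.
\item[(ii)] For every learner $\hat\pi$, there is a member on which $\PP\big(J^*-J(\hat\pi)\ge q/1024\big)\ge1/32$.
\end{enumerate}
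\end{Theorem}

\begin{Corollary}\label{cor:minimax}
Let $\gamma\ge1/2$, $B_W\ge2$ and $d\ge1$. Consider all problems satisfying Assumptions~\ref{as:W} and~\ref{as:V} with $|W||V|\le2^{d+1}$, and the smallest error that a learner can guarantee on them with probability $0.99$.
\begin{enumerate}
\item[(a)] Over problems with unique optimal actions and $\Delta_Q\ge\Delta$, where $0<\Delta\le1/8$, this error is
\[
\Theta\Big(\min\Big\{1,\frac{dB_WH^3}{n\Delta^2}\Big\}\Big).
\]
\item[(b)] Over problems with the margin condition of Corollary~\ref{cor:rates}(b), where $\Delta_0\le1/8$, it is $\Theta(\nu^{\beta/(\beta+2)})$ with $\nu=\min\{1,dB_WH^3/(n\Delta_0^2)\}$.
\item[(c)] If ties are unrestricted, it is at least $1/1024$ for every $n$. This holds even for $\gamma=1/2$, $B_W=2$, $|W|=4$, $|V|=1$ and $\Delta_Q\ge1/2$.
\end{enumerate}
The constants in (a) and (b) are universal.
\end{Corollary}

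Part (c) answers the first question of \cite{OPZZ}. Part (b) shows what must be added: the rate $1/\sqrt n$ is attainable exactly when $\beta\ge2$. These lower bounds persist if the learner also receives a Bellman-complete class of size at most $2^{d+1}$ containing $Q^*$ (Remark~\ref{rem:bc}).

Theorem~5 of \cite{OPZZ} avoids part (c) through stronger coverage. Besides Assumptions~\ref{as:W} and~\ref{as:V}, its hypotheses give the following.

\begin{Assumption}[Strengthened coverage]\label{as:plus}
The initial distribution is the state marginal of $\mu$. At every state with $\mu(s)>0$, some optimal action has $\mu(s,a)>0$, and $\sum_aw(s,a)\pi_\mu(a\mid s)\ge\ep$ for all $w\in W$. Every policy $\pi$ that plays only optimal actions, and only actions with $\mu(s,a)>0$ at these states, satisfies $\theta_\pi(s)\le C_{\max}\mu(s)$ for all $s$.
\end{Assumption}

Ties are then learnable, but they rule out the fast rate.

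\begin{Theorem}\label{thm:ties}
Let $\gamma\in[1/2,1)$, $\Delta\in(0,1/8]$ and $n\ge1$. There is a family of MDPs satisfying Assumptions~\ref{as:W}--\ref{as:plus}, and the hypotheses of \cite[Theorem~5]{OPZZ}, with $|W|=4$, $|V|=1$, $B_W=16$, $C_{\max}=8$ and $\Delta_Q\ge\Delta$, such that every learner has, on some member,
\[
\EE\big[J^*-J(\hat\pi)\big]\ge\frac1{2048}\min\Big\{1,\frac{H}{12\Delta\sqrt n}\Big\}.
\]
\end{Theorem}

This settles the second question of \cite{OPZZ} as regards $n$ and $\Delta$. The order is $1/(\Delta^2n)$ without ties, and $1/(\Delta\sqrt n)$ with ties and strengthened coverage. The proofs are in Appendix~\ref{app:lower}.

\section{Extension to Completeness and Strengthened Coverage}\label{sec:ext}

We now add Bernstein versions of the relaxed constraints of \cite{OPZZ} to program \eqref{eq:alg}. This step is routine. It yields one estimator that keeps the guarantee of Theorem~\ref{thm:main} and improves both of their main theorems under their own hypotheses.

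Let $\mathcal B\subset[-1,1]^S$ be finite and possibly empty. As in \cite{OPZZ}, call $\mathcal B$ \emph{complete} if, for each $w\in W$, it contains a maximizer of $\EE R_w(x)$ over $x\in[-1,1]^S$. Put
\[
\zeta=\sqrt{\frac{B_W}{n}\log\frac{2|W|(|\mathcal B|+|V|+2)}{\delta}},
\]
and define
\begin{align*}
W_1&=\big\{w\in W:\ \EE_{\Dc}w\le2,\ \ |\EE_{\Dc}R_w(x)|\le8\zeta\ \text{ for all }x\in\mathcal B\cup F\big\},\\
W_2&=\big\{w\in W_1:\ \EE_{\Dc}[wr]\ge\textstyle\max_{\tilde w\in W_1}\EE_{\Dc}[\tilde wr]-32H\zeta\big\}.
\end{align*}

\begin{Theorem}\label{thm:ext}
Suppose Assumption~\ref{as:W} holds and $\zeta\le1/10$. Solve \eqref{eq:alg} with the normalization rule and with $W_{\Dc}\cap W_2$ in place of $W_{\Dc}$. With probability at least $1-2\delta$:
\begin{enumerate}
\item[(a)] if $\mathcal B$ is complete, then $J^*-J(\pi_{\Dc})\le64H\zeta$;
\item[(b)] under Assumptions~\ref{as:V} and~\ref{as:plus}, $J^*-J(\pi_{\Dc})\le64\,C_{\max}H^3\zeta/\Delta_Q$;
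\item[(c)] under Assumption~\ref{as:V}, the bound \eqref{eq:main} holds.
\end{enumerate}
\end{Theorem}

One may take $V=\{0\}$ in (a) and $\mathcal B=\emptyset$ in (b). Up to constants, these are then Theorems~1 and~5 of \cite{OPZZ} with $\sqrt{B_W}$ in place of $B_W$. Both bounds are trivial when $\zeta>1/10$. The proof is in Appendix~\ref{app:ext}.

\section{Concluding Remarks}
Under SPC and realizability of the LP solution, the minimax error is determined by the near-tie mass through \eqref{eq:new}. Three issues remain open. We do not know whether a convex program can attain the fast rate. Our statistic depends on the supports of the weights, so misspecified or infinite classes need a further argument. Finally, under Assumption~\ref{as:plus} with ties, our upper and lower bounds match in $n$ and $\Delta$ but not in $H$ or the coverage constants.

\appendix

\section{Omitted Details in \S\ref{sec:main}}\label{app:main}

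\subsection{Proof of Lemma~\ref{lem:couple}}
Let $N$ be an independent time with $\PP(N\ge j)=\gamma^j$, so that $J(\pi)=\EE_\pi r(s_N,a_N)$. Run $\pi^*$, and at each step draw $\bar a_j\sim\pi_w(\cdot\mid s_j)$ with fresh randomness. A trajectory of $\pi_w$ can be coupled to agree with this one until the first $j$ with $\bar a_j\ne a_j$. Hence $J^*-J(\pi_w)\le\PP(\bar a_j\ne a_j\text{ for some }j\le N)$.

On this event, consider the first time at which $s_j\notin S_w$ or $\bar a_j\neq a_j$. By \eqref{eq:supp}, all earlier pairs have positive weight $w$. So at least one of the following occurs:
\begin{itemize}
\item $s_0\notin S_w$;
\item for some $j\le N$, $s_j\in S_w$ and $\bar a_j\ne a_j$;
\item for some $j<N$, $w(s_j,a_j)>0$ and $s_{j+1}\notin S_w$.
\end{itemize}
A union bound over $j$, with $\theta_{\pi^*}=w^*\mu$, bounds the total probability by
\[
\PP(s^0\notin S_w)+H\,\EE[w^*k_w]+\gamma H\,\EE\big[w^*\one\{w>0,\ s'\notin S_w\}\big].
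\]
The claim follows because $w^*\le B_W$ and $1+\gamma HB_W\le HB_W$. \qed

\subsection{Proof of Lemma~\ref{lem:true}}
Since $T_f-T_{\tilde f}=\partial x$, any two pairs satisfy
\begin{equation}\label{eq:X1}
X_1=(w-\tilde w)T_f-R_w(x)=(w-\tilde w)T_{\tilde f}-R_{\tilde w}(x).
\end{equation}
Let $h=h^*$ and $g=\EE[\tilde wG]\ge0$. By \eqref{eq:kkt} and the first form in \eqref{eq:X1},
\[
\EE X_1=-g,\qquad \EE X_2=\EE[\tilde wxG]\le g,\qquad \EE X_4=0.
\]
The event $\{G<\alpha\}$ contributes at most $2m(H\alpha)$ to $\EE X_3$. On $\{G\ge\alpha\}$ we have $w^*=0$ a.s., so this event contributes at most $g/\alpha$. As $\alpha\le1$,
\[
\EE X_\alpha\le-g+\frac\alpha2\Big(g+2m(H\alpha)+\frac g\alpha\Big)\le\alpha\,m(H\alpha).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:eb}}
Now $\tilde h=h^*$, so $x=f-f^*$ and $u=2-(1-f^*)^2$. Define the random variables
\[
\sigma=w+w^*,\qquad \tau=\frac{w-w^*}{w+w^*}\in[-1,1],\qquad e=\ep+\gamma\big(f^*(s)-f^*(s')\big)^2,
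\]
and the nonnegative numbers
\begin{align*}
E_1&=\EE\big[w^*\big(\ep x^2+\gamma(x-x')^2\big)\big],& E_2&=\ep\,\EE(x^0)^2,&\kappa&=\EE[\sigma k_w],\\
D_1&=\EE[\sigma\tau^2e],& D_2&=\gamma\,\EE[\sigma(\tau-t')^2],& D_3&=\ep\,\EE(t^0)^2 .
\end{align*}
Let $\Gamma=\Gamma(h)$ be the sum of these six numbers. Then $\Gamma\ge\kappa\ge\EE[w^*k_w]$.

\paragraph{Step 1: pointwise estimates.}
We claim that
\begin{equation}\label{eq:mismatch}
\sigma(\tau-t)^2\le8\sigma k_w .
\end{equation}
If $s\notin S_w$, then either $\sigma=0$ or $\tau=t=-1$. If $s\in S_w$ and $a=a_w(s)$, then $\tau=t$. In the remaining case $\pi_w(a\mid s)\le1/2$, so $k_w\ge1/2$, while $(\tau-t)^2\le4$. This proves \eqref{eq:mismatch}.

For any function $y$ on $S$ we have $\partial y=\ep y+\gamma(y-y')$. Likewise $T_{f^*}=\ep(f^*(s)-r)+\gamma(f^*(s)-f^*(s'))$. Also $|u-u'|\le2|f^*(s)-f^*(s')|$. Jensen's inequality therefore gives
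\begin{equation}\label{eq:jensen}
(\partial x)^2\le\ep x^2+\gamma(x-x')^2,\qquad T_{f^*}^2\le e,\qquad(\partial u)^2\le4e .
\end{equation}
Expanding the definition of $u$ shows that
\[
\partial u=e+\ep f^*(s)^2+2\big(1-f^*(s)\big)\,\partial f^* .
\]
Since $\EE[\partial f^*\mid s,a]=G+\ep r\ge0$, it follows that
\begin{equation}\label{eq:super}
\EE[\partial u\mid s,a]\ge\EE[e\mid s,a].
\end{equation}

\paragraph{Step 2: the mean.}
By \eqref{eq:kkt} and the second form in \eqref{eq:X1}, $\EE X_1=\EE[wG]\ge0$. By definition, $\EE X_3=\kappa$.

For $X_2$, write $T_f=T_{f^*}+\partial x$ and use the identity
\[
2x\,\partial x=\partial(x^2)+\ep x^2+\gamma(x-x')^2 .
\]
By \eqref{eq:kkt}, $\EE[w^*xT_{f^*}]=0$ and $\EE[w^*\partial(x^2)]=E_2$. Thus $\EE X_2=(E_1+E_2)/2$.

For $X_4$, note that every real $y$ satisfies
\[
w(2y-y^2)-w^*(2y+y^2)=\sigma\big(\tau^2-(\tau-y)^2\big).
\]
Applying this with $y=t$ and $y=t'$ gives
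\[
X_4-R_{w^*}\big(u(2t+t^2)\big)=\sigma\tau^2\,\partial u+\gamma\sigma u'(\tau-t')^2+2\ep u^0(t^0)^2-\sigma u(\tau-t)^2 .
\]
The subtracted residual has mean zero by \eqref{eq:kkt}. The factor $\sigma\tau^2$ is a nonnegative function of $(s,a)$, and $1\le u\le2$. So \eqref{eq:super} and \eqref{eq:mismatch} yield
\[
\EE X_4\ge D_1+D_2+D_3-16\kappa .
\]
Adding the four means, we obtain
\[
\EE X_\alpha\ge\frac\alpha2\Big(\frac{E_1+E_2}2+\frac{\kappa+D_1+D_2+D_3}{17}\Big)\ge\frac{\alpha\Gamma}{34}.
\]

\paragraph{Step 3: the second moment.}
We use $\sigma\le2B_W$ and $B_W\ge1$ throughout. By \eqref{eq:X1}, $X_1=\sigma\tau T_{f^*}-w^*\partial x+\ep x^0$. Then \eqref{eq:jensen} and Cauchy--Schwarz give
\[
\|X_1\|\le\sqrt{B_W}\big(\sqrt{2D_1}+\sqrt{E_1}+\sqrt{E_2}\big)\le2\sqrt{B_W\Gamma}.
\]
Since $|T_f|\le1$, $\alpha^2\le\ep$ and $k_w\le1$,
\[
\alpha^2\|X_2\|^2\le\ep B_W\EE[w^*x^2]\le B_W\Gamma,\qquad \|X_3\|^2\le2B_W\kappa\le2B_W\Gamma .
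\]
Let $\chi(y)=2y-y^2$. On $[-1,1]$ this function is $4$-Lipschitz and satisfies $|\chi(y)|\le3|y|$. We have
\[
X_4=w\Big(\chi(\tau)\,\partial u+u\big(\chi(t)-\chi(\tau)\big)+\gamma u'\big(\chi(\tau)-\chi(t')\big)\Big)-\ep u^0\chi(t^0).
\]
By \eqref{eq:jensen}, it follows that
\[
|X_4|\le w\big(6|\tau|\sqrt e+8|\tau-t|+8\gamma|\tau-t'|\big)+6\ep|t^0| .
\]
Using $w^2\le B_W\sigma$, \eqref{eq:mismatch} and Cauchy--Schwarz,
\[
\|X_4\|\le\sqrt{B_W}\big(6\sqrt{D_1}+8\sqrt{8\kappa}+8\sqrt{D_2}+6\sqrt{D_3}\big)\le\sqrt{648B_W\Gamma}\le26\sqrt{B_W\Gamma}.
\]
Altogether, $\|X_\alpha\|\le\big(2+\tfrac12(1+\sqrt2+\tfrac{26}{17})\big)\sqrt{B_W\Gamma}\le4\sqrt{B_W\Gamma}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\tilde h$ and $\alpha$. By independence and Lemma~\ref{lem:true}, the product of $1+\eta_\alpha X_\alpha(h^*,\tilde h)$ over the dataset has mean at most $\exp(n\eta_\alpha\alpha\,m(H\alpha))$. By Markov's inequality, outside an event of probability at most $e^{-L}$,
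\begin{equation}\label{eq:ev1}
\EE_{\Dc}\log\big(1+\eta_\alpha X_\alpha(h^*,\tilde h)\big)\le\alpha\eta_\alpha m(H\alpha)+L/n .
\end{equation}

Next fix $h$ and $\alpha$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Lemma~\ref{lem:eb} and the inequality $32B_W\eta_\alpha\le\alpha/68$ give
\[
\EE\big(1+\eta_\alpha X_\alpha(h,h^*)\big)^{-1}\le1-\alpha\eta_\alpha\Gamma(h)/68 .
\]
Apply Markov's inequality to the product of these reciprocals. Outside an event of probability at most $e^{-L}$,
\begin{equation}\label{eq:ev2}
\EE_{\Dc}\log\big(1+\eta_\alpha X_\alpha(h,h^*)\big)\ge\alpha\eta_\alpha\Gamma(h)/68-L/n .
\end{equation}

Finally, a fixed $w$ whose leak probability exceeds $L/n$ belongs to $W_{\Dc}$ with probability at most $e^{-L}$. There are at most $3|W||V||\Lambda|$ exceptional events in all. So with probability at least $1-\delta$, \eqref{eq:ev1} and \eqref{eq:ev2} hold for all pairs and scales, and every $w\in W_{\Dc}$ has leak probability at most $L/n$. We work on this event.

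By \eqref{eq:ev2}, every candidate satisfies $\EE[w^*k_w]\le\Gamma(h)\le68\,U(h,\alpha)$. Lemma~\ref{lem:couple} then gives
\begin{equation}\label{eq:cert}
J^*-J(\pi_{\Dc})\le68HU_{\Dc}+B_WHL/n .
\end{equation}

The set $S_{w^*}$ is the support of the state occupancy of $\pi^*$. It contains the support of $\rho$. Since $\gamma>0$, it also contains every successor of a pair with $w^*>0$. Hence $w^*\in W_{\Dc}$ almost surely, and \eqref{eq:ev1} gives
\begin{equation}\label{eq:Ubound}
U_{\Dc}\le U(h^*,\alpha)\le m(H\alpha)+\frac{4400B_WL}{n\alpha^2}\qquad\text{for all }\alpha\in\Lambda .
\end{equation}

Let $0<\Delta\le\sqrt H$. If $\ep\Delta<\sqrt\ep/n$, then $B_WH^3L/(n\Delta^2)\ge1$ and the bound at $\Delta$ is trivial. Otherwise there is $\alpha\in\Lambda$ with $\ep\Delta/2<\alpha\le\ep\Delta$. Insert it into \eqref{eq:Ubound} and \eqref{eq:cert}. Since $m$ is nondecreasing and $H\le H^3/\Delta^2$, we obtain \eqref{eq:main}. For the one-point grid, take $\alpha=\ep\Delta$. \qed

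\subsection{Proof of Corollary~\ref{cor:rates}}
(a) At a state minimizing $v^*$, every action has $Q^*(s,a)\ge\gamma v^*(s)$, so its gap is at most $1$. That state has a suboptimal action, so $\Delta_Q\le1$. By \eqref{eq:m}, $m(\Delta_Q)=0$. Take $\Delta=\Delta_Q$ in \eqref{eq:main}.

(b) Let $y=B_WH^3L/(n\Delta_0^2)$. The claim is trivial if $y>1$. Otherwise take $\Delta=\Delta_0y^{1/(\beta+2)}$. \qed

\section{Omitted Details in \S\ref{sec:lower}}\label{app:lower}

\subsection{A Common Construction}
Let $M\ge2$ be an integer and $A=\{0,1\}$. Put $\xi=\Delta/(\gamma H)$, so that $\xi\le\min\{1/8,\,2\Delta/H\}$. The states are a set of \emph{roots}, a \emph{middle layer} of $M^2$ states, and three states $s_+,s_-,s_\circ$. An instance hides a bit $b_0$ and a set $\mathcal T$ of $M$ middle states.
\begin{itemize}
\item The states $s_+$ and $s_-$ are absorbing. Actions $0,1$ have rewards $1,\frac12$ at $s_+$, and $\frac12,0$ at $s_-$.
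\item At $s_\circ$ both actions have reward $1$. Action $b_0$ leads to $s_+$, and the other action leads to $s_-$.
\item At a middle state, actions $0,1$ have rewards $1,\frac12$. Both lead to $s_\circ$ if the state is in $\mathcal T$, and to $s_+$ otherwise.
\item Roots have reward $0$. Each root action follows one of the two laws below, and each root has at least one action with the safe law.
\end{itemize}
\[
\begin{array}{l|ccc}
&\text{with probability }1/2&\PP(s_+)&\PP(s_-)\\\hline
\text{safe law}&\text{uniform on the middle layer}&1/4+\xi&1/4-\xi\\
\text{trap law}&\text{uniform on }\mathcal T&1/4-\xi&1/4+\xi
\end{array}
\]
Then $v^*(s_-)=H/2$, and $v^*=H$ at $s_+$, at $s_\circ$ and on the middle layer. The safe law is optimal, and the trap law has gap $\gamma\xi H=\Delta$. The wrong action at $s_\circ$ has gap $\gamma H/2\ge1/2$. At every other non-root state, action $1$ has gap $1/2$. The function $v^*$ is the same in all instances, and we take $V=\{v^*\}$.

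Let $p(\pi)$ be the probability that $\pi$ starts at a root and takes an action with the trap law. Then $\theta_\pi(s_\circ)\ge\ep\gamma^2p(\pi)/2$. Keeping only the term of $s_\circ$ in \eqref{eq:pdl}, and using $\gamma\ge1/2$, we get
\begin{equation}\label{eq:loss}
J^*-J(\pi)\ge\tfrac1{32}\,p(\pi)\,\pi(1-b_0\mid s_\circ).
\end{equation}

Since $\rho$ is known, we treat the entries $s^0$ as the learner's own randomness. Define the \emph{reference experiment} by two changes to the kernel. The trap law enters the whole middle layer uniformly, and all middle states and $s_\circ$ lead to $s_+$. This experiment depends on neither $\mathcal T$ nor $b_0$.

\begin{Lemma}\label{lem:hide}
Fix $b_0$ and the assignment of laws to root actions. Suppose that $\mu$ does not depend on the instance and that $\mu(\mathcal T\cup\{s_\circ\})\le1/M$ for every $\mathcal T$. If $\mathcal T$ is uniformly random, the law of $\Dc$ is within total variation distance $2n^2/M$ of its law in the reference experiment.
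\end{Lemma}

\begin{proof}
Let $\psi$ be a uniformly random ordering of the middle layer, and let $\mathcal T=\{\psi(1),\dots,\psi(M)\}$. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,M\}$. Let sample $i$ use $\psi(I_i)$ if it needs a uniform element of $\mathcal T$.

Overwrite by $s_+$ the next state of every sample with $s\in\mathcal T\cup\{s_\circ\}$. This changes $\Dc$ with probability at most $n/M$. The modified dataset is a function of the vector $(\psi(I_i))_{i\le n}$ and of randomness independent of that vector. If the vector is replaced by $n$ i.i.d.\ uniform middle states, the result is the reference experiment.

Each of these two vectors has a repeated entry with probability at most $n^2/(2M)$. Given no repetition, each is uniform over tuples of distinct middle states. So their laws are within distance $n^2/M$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
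Take $M=32n^2$ and roots $1,\dots,d$. At root $i$, action $b_i$ has the safe law and action $1-b_i$ has the trap law. Let $\rho$ put mass $q/d$ on each root and $1-q$ on $s_+$. For $b=(b_0,\dots,b_d)$, let $\pi_b$ play $b_i$ at root $i$, $b_0$ at $s_\circ$, and $0$ elsewhere. This is our optimal policy $\pi^*$.

Under $\pi_b$ the middle layer is entered uniformly, and a fraction $1/M$ of that flow reaches $s_\circ$. So the state occupancy $\bar\theta$ of $\pi_b$ depends on neither $b$ nor $\mathcal T$. It is positive everywhere. Set
\[
\mu(s,a)=\frac{\bar\theta(s)}{B_W}+\Big(1-\frac2{B_W}\Big)\one\{(s,a)=(s_+,1)\}.
\]
Then $w^*(s,a)=B_W\one\{a=\pi_b(s)\}$, and we let $W$ consist of these $2^{d+1}$ functions. The trap-law pairs have total $\mu$-mass $\ep q/B_W$, and some member of $W$ equals $B_W$ on all of them. Together with the gaps computed above, this proves (i). The state sets $\mathcal T$ and $\{s_\circ\}$ each have $\mu$-mass at most $1/(2M)$, so Lemma~\ref{lem:hide} applies.

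Draw $b$ and $\mathcal T$ uniformly and independently, and put
\[
Y=\hat\pi(1-b_0\mid s_\circ)\cdot\frac1d\sum_{i=1}^d\hat\pi(1-b_i\mid i)\in[0,1].
\]
By \eqref{eq:loss}, the error is at least $qY/32$. In the reference experiment, flipping one bit $b_i$ with $i\ge1$ changes the law of $\Dc$ by Kullback--Leibler divergence
\[
n\cdot\frac{2\ep q}{dB_W}\cdot2\xi\log\frac{1/4+\xi}{1/4-\xi}\ \le\ \frac{64\,n\ep q\,\xi^2}{dB_W}\ \le\ \frac{256\,nq\Delta^2}{dB_WH^3}\ \le\ \frac12 .
\]
By Pinsker's inequality the total variation distance is at most $1/2$, so $\EE\,\hat\pi(1-b_i\mid i)\ge1/4$. In that experiment $b_0$ is independent of the data and the other bits, so $\EE Y\ge1/8$.

By Lemma~\ref{lem:hide}, $\EE Y\ge1/8-2n^2/M=1/16$ in the true experiment. Since $Y\le1$, this gives $\PP(Y\ge1/32)\ge1/32$. The same inequality then holds for some fixed $(b,\mathcal T)$. \qed

\begin{Remark}\label{rem:bc}
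In this family $Q^*$ depends only on $b$. All these functions have the same maximum $v^*$ over actions. Hence the Bellman optimality operator of any instance maps each of them to that instance's $Q^*$, and they form a Bellman-complete class.
\end{Remark}

\subsection{Proof of Corollary~\ref{cor:minimax}}
For the lower bounds, apply Theorem~\ref{thm:lower} with the following parameters:
\begin{itemize}
\item in (a), $q=\min\{1,\,dB_WH^3/(512n\Delta^2)\}$;
\item in (b), $\Delta=\Delta_0\nu^{1/(\beta+2)}$ and $q=(\Delta/\Delta_0)^\beta/512$, for which (i) implies the margin condition;
\item in (c), $\Delta=0$ and $q=d=1$.
\end{itemize}
The upper bounds in (a) and (b) follow from Theorem~\ref{thm:main} with $\delta=0.01$ and $\Lambda=\{\ep\Delta\}$ for the same $\Delta$, together with the trivial bound $1$. \qed

\subsection{Proof of Theorem~\ref{thm:ties}}
Let $q=\min\{1,H/(12\Delta\sqrt n)\}$. Use $M$ roots, some of which are \emph{marked}, and a second hidden bit $b_1$. Action $b_1$ has the safe law at every root. Action $1-b_1$ has the trap law at marked roots and the safe law at the others.

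Let $\mu$ choose actions uniformly. Its state marginal spreads mass $1/4$ uniformly over the roots and $1/4$ uniformly over the middle layer. It puts $1/4$ on $s_-$, $1/(4M)$ on $s_\circ$, and the rest, at least $1/8$, on $s_+$. Let $\rho$ be this marginal. Lemma~\ref{lem:hide} applies.

In all instances, all policies that play only optimal actions have the same state occupancy $\bar\theta$. The ratio $\bar\theta(s)/\mu(s)$ is at least $\ep$ everywhere. It is at most $1$ on roots, $3/2$ on the middle layer, $5/2$ at $s_\circ$, and $8$ at $s_\pm$. So every optimal policy, randomized or not, has density ratio at most $16$. Let $W$ consist of the four ratios $2\,\one\{a=\pi_b(s)\}\,\bar\theta(s)/\mu(s)$, where $\pi_b$ plays $b_1$ at all roots, $b_0$ at $s_\circ$, and $0$ elsewhere. Since $\mu$ has full support, all the stated assumptions hold.

Draw $b_0,b_1,\mathcal T$ uniformly, and mark each root with probability $q$, all independently. By \eqref{eq:loss}, the error is at least $Y/128$, where
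\[
Y=\hat\pi(1-b_0\mid s_\circ)\cdot\frac1M\sum_{i\text{ marked}}\hat\pi(1-b_1\mid i)\in[0,1].
\]
Let $Z$ be the average of $\hat\pi(1-b_1\mid i)$ over all roots. In the reference experiment, $b_0$ is independent of everything else. Given the data and $b_1$, each root absent from the data is still marked with probability $q$. At most $n$ roots appear in the data. Hence $\EE Y\ge\frac q2(\EE Z-n/M)$ in that experiment.

The number $\EE Z$ is the error probability of a randomized test of $b_1$. Unless a root is sampled twice, which has probability at most $n^2/M$, the reference data can be coupled with i.i.d.\ data in which every sample draws a fresh mark. For those data, flipping $b_1$ affects only root samples. It changes the probabilities of $s_+$ and $s_-$, each at least $1/8$, by $2q\xi$. Bounding Kullback--Leibler divergence by $\chi^2$-divergence, the two dataset laws have divergence at most
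\[
\frac n4\cdot16\,(2q\xi)^2\le\frac{64nq^2\Delta^2}{H^2}\le\frac12 .
\]
Thus $\EE Z\ge1/4-n^2/M$. By Lemma~\ref{lem:hide}, in the true experiment
\[
\EE Y\ge\frac q2\Big(\frac14-\frac{2n^2}M\Big)-\frac{2n^2}M\ge\frac q{16}
\]
once $M\ge48n^2/q$. So some instance has expected error at least $q/2048$. \qed

\section{Omitted Details in \S\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:ext}}
For $w\in W$, let $Y$ be one of $w$, $wr$, or $R_w(x)$ with $x\in\mathcal B\cup F$. Then $|Y|\le3B_W$ and $\EE Y^2\le B_W(8\,\EE w+2)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all these variables satisfy
\[
|\EE_{\Dc}Y-\EE Y|\le\zeta\sqrt{16\,\EE w+4}+4\zeta^2 .
\]
Since $\zeta\le1/10$, the case $Y=w$ shows that $\EE_{\Dc}w\le2$ implies $\EE w\le3$. When $\EE w\le3$, all the deviations are at most $8\zeta$. It follows that $w^*\in W_1$, and that $|\EE R_w(x)|\le16\zeta$ for all $w\in W_1$ and $x\in\mathcal B\cup F$.

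Lemma~3 of \cite{OPZZ} states that, under the normalization rule, every $w\ge0$ satisfies
\[
|\EE[wr]-J(\pi_w)|\le H\max_{x\in[-1,1]^S}\EE R_w(x).
\]
If $\mathcal B$ is complete, we therefore have
\begin{equation}\label{eq:c1}
|\EE[wr]-J(\pi_w)|\le16H\zeta\qquad\text{for all }w\in W_1 .
\end{equation}
Under Assumption~\ref{as:V}, \eqref{eq:kkt} and $\EE f^*(s^0)=J^*$ give
\begin{equation}\label{eq:c2}
\EE[w\,\Delta_Q(s,a)]+\EE[wr]-J^*=H\,\EE R_w(f^*)\le16H\zeta\qquad\text{for all }w\in W_1 .
\end{equation}
In either case $\EE_{\Dc}[wr]\le J^*+24H\zeta$ on $W_1$, while $\EE_{\Dc}[w^*r]\ge J^*-8\zeta$. Hence $w^*\in W_2$, and
\begin{equation}\label{eq:c3}
\EE[wr]\ge J^*-48H\zeta\qquad\text{for all }w\in W_2 .
\end{equation}

Part (a) follows from \eqref{eq:c1} and \eqref{eq:c3}. Part (c) holds on the event of Theorem~\ref{thm:main}, because that proof uses only that the candidate weights lie in $W_{\Dc}$ and include $w^*$.

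For (b), we follow the argument of \cite[Lemma~7]{OPZZ}. Let $w\in W_2$, and let $\iota(s)$ be the probability that $\pi_w$ plays a suboptimal action at $s$. Define $\tilde\pi$ by moving this probability to a covered optimal action when $\mu(s)>0$, and by playing optimally elsewhere. Then $\tilde\pi$ is optimal, and Assumption~\ref{as:plus} gives
\[
\theta_{\tilde\pi}(s)\le C_{\max}\mu(s)\le C_{\max}H\sum_aw(s,a)\mu(s,a).
\]
By the performance difference lemma \cite{KL},
\[
J^*-J(\pi_w)\le H\sum_s\theta_{\tilde\pi}(s)\,\iota(s)\le C_{\max}H^2\,\EE\big[w\one\{\Delta_Q(s,a)>0\}\big].
\]
By \eqref{eq:c2} and \eqref{eq:c3}, the last expectation is at most $64H\zeta/\Delta_Q$. \qed

\end{document}
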